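\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\newcommand{\E}{\mathbb{E}}

\title{HALF-SPEED RELAXATION:\\ OPTIMISTIC PARALLEL SIMULATION\\ AND THE CRITICAL PATH WITH GAPS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give worst-case guarantees for optimistic parallel simulation in terms of the events that really occur. Let $L(\rho)$ be the least $k$ such that no time-ordered sequence of $k$ true events can be visited by crossing at most $\rho k$ links between processing elements (PEs). We show that synchronous relaxation, restrained by a logical clock that runs at half speed, produces the exact history of a discrete event system in $2L(2)$ iterations. In each iteration a PE adds or removes at most one event and sends $O(L(2))$ time stamps to each neighbor. We assume that histories are finite, that transitions are reproducible, and that only neighboring PEs interact. We assume no lookahead, no load balance and no bound on rates, so the result covers the $n$-fold way for Ising spins at every temperature and from every initial state. The value $\rho=2$ is sharp: for $\rho<2$, no algorithm that communicates only between neighbors has a running time bounded in terms of $L(\rho)$, and the same is true of the ordinary critical path. On graphs of bounded degree, a second algorithm uses messages of constant size and, apart from termination tests, runs in time nearly linear in $L(\rho)$ for a polylogarithmic $\rho$.
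\end{abstract}

\section{Introduction}

At low temperature nearly every attempt to flip an Ising spin fails. The $n$-fold way \cite{BKL75} skips the failures and spends a constant amount of work on each flip that takes place. One would like a parallel version whose running time is likewise determined by the flips that take place. The conservative schemes of \cite{L88,KNR99} return to rejections along the borders between PEs. The bounds for the more recent algorithms of \cite{FHY21,LY22} grow with the number of attempts per atom.

Lubachevsky and Weiss \cite{LW04} proposed to use synchronous relaxation \cite{CS89,EGLW93}. Each PE repeatedly regenerates its history from the histories that its neighbors produced in the previous iteration. They state an efficiency of order $1/\log N$ on $N$ PEs, provided that the load is balanced and the ratio of the largest flip rate to the smallest is bounded. Shim and Amar \cite{SA04} observed a logarithmic loss in experiments. The hypothesis on rates excludes the limit of low temperature.

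Behind this lies a general question. The usual yardstick for a parallel simulation is its \emph{critical path}, the longest causally ordered sequence of true events \cite{BJ85}. No conservative method can beat it \cite{JR91}. Can an optimistic method, such as relaxation or Time Warp \cite{J85}, be guaranteed to come near it? The difficulty is that such a method also executes false events. These may set off other false events or suppress true ones, and the true history says nothing about how they behave.

We answer the question by allowing the critical path to have gaps. Consider time-ordered sequences of true events whose consecutive members are, on average, at most $\rho$ links apart. Let $L(\rho)$ be the first length at which there is no such sequence; the exact definition is in Section~\ref{s:eff}. Our results are as follows.

\begin{itemize}
\item A modified relaxation simulates every system of Section~\ref{s:general} in $2L(2)$ iterations. A PE changes its history by at most one event per iteration (Theorems~\ref{t:work} and~\ref{t:iter}). Its control messages hold $O(L(2))$ time stamps.
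\item For bounded degree, a second algorithm has messages of constant size. Its time is within a polylogarithmic factor of $L(\rho)$, for a polylogarithmic $\rho$, plus the cost of termination tests. This counts communication, rollback and waiting (Theorem~\ref{t:short}).
\item For $\rho<2$, communication between neighbors cannot give any bound in terms of $L(\rho)$ alone. In particular, the ordinary critical path cannot be attained (Theorem~\ref{t:lower}).
\item Suppose that some algorithm, communicating only between neighbors, samples a given Ising history in time $r$ with a sufficiently small inverse polynomial error. Then $L(2)$ is, with high probability, polynomial in $r$ up to logarithmic factors (Theorem~\ref{t:instance}).
\end{itemize}

The earlier guarantees known to us restrict the false events in some way. Lin and Lazowska \cite{LL90} show that Time Warp attains the critical path if overheads vanish and false computation never rolls back correct computation. Lubachevsky, Shwartz and Weiss \cite{LSW91} prove the efficiency of a filtered rollback scheme under conditions that make cascades of errors die out. The closest statement for relaxation bounds the number of iterations by the number of levels in an event dependency graph \cite[Section~6]{L04}. An example in Section~\ref{s:general} shows that, for unrestrained relaxation, such a graph must in general include events that never occur.

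Our counter is a version of Lamport's logical clock \cite{La78}. Mar\'{\i}n \cite{M98} used superstep counters in the study of bulk-synchronous simulation and the control of its optimism. Protocols that move one step forward or back in each round, and are analyzed along space-time paths, appear in the coding theorem of Rajagopalan and Schulman \cite{RS94}. Tracing an error back to an earlier error at a neighbor is also standard; see \cite{LY22}. Our contribution starts from the observation that every error on such a trace is either a true event or a tentative one. The algorithm can count the tentative ones, and if it holds their share to one half, the other half must be true.

\section{The Ising model and the $n$-fold way}\label{s:ising}

Atoms occupy the sites of a two-dimensional torus and carry spins $\sigma(x)=\pm1$. The energy is
\[
-J\sum_{x\sim y}\sigma(x)\sigma(y)-H\sum_x\sigma(x),
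\]
where the first sum is over nearest neighbors. Let $E_x$ be the change in energy caused by flipping $x$, and let $\beta$ be the inverse temperature. Atom $x$ flips at rate $\lambda p(x)$, where
\[
p(x)=\min\{1,e^{-\beta E_x}\}\qquad\text{or}\qquad p(x)=\frac1{1+e^{\beta E_x}} .
\]
We allow $\beta=\infty$, by taking limits. The initial configuration is fixed and arbitrary. The task is to generate all flips in a time interval $(0,T]$.

The probability $p(x)$ takes at most $n=10$ values, and the $n$-fold way keeps a list of the atoms having each value. Let $\Lambda(t)$ be the sum of the flip rates. The algorithm consumes independent uniform random numbers $U_1,V_1,U_2,V_2,\ldots$. The time $t_i$ of the $i$th flip solves
\begin{equation}\label{e:time}
\int_{t_{i-1}}^{t_i}\Lambda(t)\,dt=-\log U_i,\qquad t_0=0,
\end{equation}
and $V_i$ selects the atom, with probability proportional to its rate. Updating the lists takes $O(1)$ operations.

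\section{Half-speed relaxation: a general formulation}\label{s:general}

\noindent{\bf The system.}
The PEs are the $N$ vertices of a connected graph of maximum degree $\Delta$, and each hosts one subsystem. We write $\dist$ for graph distance and $\Nb(v)$ for the set consisting of $v$ and its neighbors. An \emph{event} has a host, a time in $(0,T]$, and arbitrary contents. A \emph{history} $Y$ gives each PE $v$ a finite list $Y_v$ of events with strictly increasing times.

The state of a subsystem specifies its \emph{scheduled event}, the one it will produce next if left alone, or says that there is none. Whenever events occur in $\Nb(v)$, subsystem $v$ makes a \emph{transition}: it computes a new state from the old state and all the events in $\Nb(v)$ at that time. The new scheduled event is strictly later than the transition, but the delay may be arbitrarily small. Transitions are deterministic. A stochastic simulation is put in this form by fixing its random numbers, as in \cite{LW04}.

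Let $\Phi_v(Y)$ be the list that $v$ generates when its neighbors follow the history $Y$. We assume that it is finite. By construction,
\begin{equation}\label{e:causal}
\begin{gathered}
\text{if $Y_u$ and $Y'_u$ agree before time $t$ for every neighbor $u$ of $v$,}\\
\text{then $\Phi_v(Y)$ and $\Phi_v(Y')$ agree up to and including $t$.}
\end{gathered}
\end{equation}
We also assume that the sequential simulation produces finitely many events. They form the \emph{true history} $X$, which satisfies $X=\Phi(X)$. Applying \eqref{e:causal} at the earliest difference shows that this equation has no other solution. A pair $(v,t)$ is an \emph{error} of $Y$ if $Y_v$ and $X_v$ differ at time $t$. At an error, at least one of the two lists has an event.

\medskip\noindent{\bf Why relaxation needs restraint.}
Ordinary relaxation computes $Y^j=\Phi(Y^{j-1})$, starting from the empty history. Place the PEs $1,\ldots,N$ on a path and take $T=N$. Let PE~1 have an event at time 1, which cancels an event scheduled by PE~2 for time 2. Let an event at any PE $i\ge2$ cause one at PE $i+1$ a unit of time later. The true history has a single event. Yet $Y^j$ has a false event at PE $j+1$ for every $j<N$, because the correction travels no faster than the mistake. The same effect is known for Time Warp \cite{F90}.

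\medskip\noindent{\bf The algorithm.}
In iteration $j$, PE $v$ computes a list $Y^j_v$ and a \emph{counter} $c_j(v,t)$, which is a nondecreasing integer function of simulated time. The counter increases by one at each event of $Y^j_v$, and it is kept at least as large as the counters in $\Nb(v)$ from the previous iteration:
\begin{equation}\label{e:counter}
c_j(v,t)=\max_{u\in\Nb(v),\ 0\le s\le t}
\Big[c_{j-1}(u,s)+\#\{\text{events of $Y^j_v$ in $(s,t]$}\}\Big].
\end{equation}
The one new rule is that the counter may not exceed $j/2$. Each PE $v$ executes the following code.

\begin{center}
\fbox{\begin{minipage}{0.86\textwidth}
Let $Y^0_v$ be empty and let $c_0(v,\cdot)=0$.

\smallskip
DO (iteration $j=1,2,\ldots$)
\begin{enumerate}
\item Obtain $Y^{j-1}_u$ and $c_{j-1}(u,\cdot)$ from each neighbor $u$.
\item Go through the events of $\Phi_v(Y^{j-1})$ in time order, maintaining \eqref{e:counter}. Accept an event at time $t$ into $Y^j_v$ if $c_j(v,t-)<\fl{j/2}$. Otherwise refuse it and all later events.
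\end{enumerate}
UNTIL an iteration in which no PE refuses an event or changes its list.
\end{minipage}}
\end{center}

By induction, $c_j\le\fl{j/2}$; we call this value the \emph{cap}. If an event at time $t$ is refused, then $c_j(v,t-)$ equals the cap. When the loop ends we have $Y^j=\Phi(Y^j)$, so the output is $X$.

\section{Relaxation with short messages}\label{s:short}

A counter is described by up to $j/2$ time stamps. We now give an algorithm that sends a bounded number at a time. It runs freely for a while, then inspects what it has produced, and discards the parts that are too dense to be trusted, together with a margin around them.

\medskip\noindent{\bf Frontiers.}
A \emph{frontier} is a function $F$ from the PEs to $[0,T]\cup\{\infty\}$. Its \emph{spread} by $r$ is
\[
F^{[r]}(v)=\min_{\dist(u,v)\le r}F(u).
\]
This is computed in $r$ rounds, with one time stamp per message. The algorithm holds a history $Y$ and a frontier $F$ such that
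\begin{equation}\label{e:inv}
\text{$Y_v$ has no event after $F(v)$, and agrees with $\Phi_v(Y)$ at all times $\le F^{[1]}(v)$.}
\end{equation}
To \emph{lower} the frontier is to replace it by a smaller one and delete the events that now lie after it. By \eqref{e:causal}, this preserves \eqref{e:inv}.

\medskip\noindent{\bf Steps.}
In a \emph{step}, every PE $v$ does the following at once. It puts $s=F^{[1]}(v)$ and takes its state after processing $Y$ through time $s$. Let $z(v)$ be the first time after $s$ at which either $Y$ has an event in $\Nb(v)$ or the scheduled event of this state is due. If there is no such time, put $z(v)=\infty$. The PE deletes its events after $s$, appends the scheduled event if that is due at $z(v)$, and sets $F(v)=z(v)$.

The new list of $v$ agrees with $\Phi_v(Y)$, for the old $Y$, through time $z(v)$. The list of each PE $u$ is unchanged before $z(u)$. So \eqref{e:causal} shows that a step preserves \eqref{e:inv}.

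\medskip\noindent{\bf Scans.}
Fix an integer $K\ge1$ and put $\kappa=4(K+1)$. For a frontier $G$, let $S_0G(v)$ be the time of the first event of $Y_v$ after $G(v)$, or $\infty$ if there is none. Define
\begin{equation}\label{e:scan}
S_lG=S_{l-1}\big((S_{l-1}G)^{[\kappa2^l]}\big).
\end{equation}
These operations read $Y$ and do not change it.

\begin{center}
\fbox{\begin{minipage}{0.86\textwidth}
PROCEDURE $A_k$
\begin{enumerate}
\item If $k=0$, make a step. Otherwise call $A_{k-1}$ twice.
\item Let $G_0(v)$ be the least value of $F(v)$ since this call began, the initial value included. Put $G=G_0^{[1]}$.
\item Lower the frontier to $\big(\min\{F,S_{k+1}G\}\big)^{[2^{k+3}]}$.
\end{enumerate}
DO ($K=1,2,\ldots$)

\quad Let $Y$ be empty, let $F=0$, and call $A_K$ with $\kappa=4(K+1)$.

UNTIL $F(v)=\infty$ for every $v$.
\end{minipage}}
\end{center}

When the loop ends, \eqref{e:inv} gives $Y=\Phi(Y)$, so again the output is $X$.

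\section{Relaxation for Ising simulation}\label{s:apply}

Divide the atoms into equal rectangular blocks, one for each PE. The PEs then form a two-dimensional torus. The events are the flips. We write $\mu$ for $\lambda$ times the number of atoms in a block, so that the total flip rate $\Lambda_v$ of block $v$ is at most $\mu$.

Following \cite{LW04}, each PE runs the $n$-fold way on its block, with its own sequence $(U_i,V_i)$, and uses the same sequence in all iterations. Its state consists of the spins in and next to the block, the lists, the current time, the index $i$, and the part of $-\log U_i$ that the integral in \eqref{e:time} has not yet used up. This state determines the scheduled flip, and a flip in a neighboring block changes it in a determined way. Almost surely all lists are finite. Thus we have a system of the kind described in Section~\ref{s:general}.

After any true flip, the unused parts of the variables $-\log U_i$ at the different PEs are independent unit exponentials, by lack of memory. Hence $X$ has exactly the law of the dynamics of Section~\ref{s:ising}. Both algorithms output $X$, whatever false flips they examine on the way, so neither introduces a bias.

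\section{Efficiency}\label{s:eff}

We make no further assumption about the system. As for the machine, one unit of time suffices to make a transition, to save or restore a state, to compare two time stamps, or to send one event or time stamp to a neighbor. For the Ising model this is appropriate when blocks have bounded size. A global test takes $O(\log N)$ time and is used only to decide when to stop. Constants in bounds on time may depend on $\Delta$. The bound on the number of iterations does not depend on these conventions.

A \emph{chain} is a sequence of true events with strictly increasing times. Its \emph{travel} is the sum of the distances between consecutive hosts. For $\rho\ge1$ define
\begin{equation}\label{e:L}
L(\rho)=\min\{k\ge1:\ \text{no chain of $k$ events has travel at most $\rho k$}\}.
\end{equation}
Let $D$ be the greatest length of a chain whose consecutive hosts are equal or adjacent. This is the critical path when every event is reported to all neighbors. We have $D<L(1)\le L(2)$. If the true history is a single signal passed from neighbor to neighbor, then $L(\rho)=D+1$ for all $\rho$. The quantities $L(\rho)$ depend only on the hosts and times of the true events.

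\medskip\noindent{\bf Half-speed relaxation.}
We first bound the work in an iteration, and then the number of iterations.

\begin{theorem}\label{t:work}
For every $j\ge1$ and every PE $v$:
\begin{enumerate}
\item[(a)] $c_{j-1}(v,\cdot)\le c_j(v,\cdot)\le c_{j-1}(v,\cdot)+1$.
\item[(b)] If $Y^j_v$ and $Y^{j-1}_v$ first differ at time $\tau$, then $c_j(v,\tau)$ and $c_{j-1}(v,\tau)$ equal their caps, and one list is obtained from the other by appending a single event.
\item[(c)] Iteration $j$ needs at most $3\Delta+2$ transitions at $v$, and $O(j)$ other operations.
\end{enumerate}
\end{theorem}

\begin{proof}
The first inequality in (a) is immediate from \eqref{e:counter}. We prove the rest of (a), and (b), by induction. For $j=1$ the lists are empty and the counters are zero. Assume both statements for $j$. Let $\tau$ be the first time at which $Y^{j+1}_v$ and $Y^j_v$ differ, with $\tau=\infty$ if they are equal. For $t<\tau$, the inequality $c_{j+1}(v,t)\le c_j(v,t)+1$ follows from \eqref{e:counter} and the hypothesis. For finite $\tau$ we claim that exactly one of the two lists has an event at $\tau$, and that
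\begin{equation}\label{e:sum}
c_{j+1}(v,\tau)+c_j(v,\tau)\ge j .
\end{equation}
Note that $j$ is the sum of the two caps.

Suppose first that $Y^j_u$ and $Y^{j-1}_u$ first differ at a time $\tau'<\tau$, for some neighbor $u$. By the hypothesis,
\[
c_{j+1}(v,\tau-)+c_j(v,\tau-)\ge c_j(u,\tau')+c_{j-1}(u,\tau')=j-1 .
\]
Each list that has an event at $\tau$ adds one to this sum. At least one list has such an event, and the caps prevent both from having one. This gives the claim.

Otherwise $\Phi_v(Y^j)$ and $\Phi_v(Y^{j-1})$ agree through $\tau$. Then an event at $\tau$ is accepted in one iteration and refused in the other. If it is refused in iteration $j$, then $c_j(v,\tau-)=\fl{j/2}$ and $c_{j+1}(v,\tau)\ge\fl{j/2}+1$. If it is refused in iteration $j+1$, then
\[
c_j(v,\tau)\ge c_j(v,\tau-)+1\ge c_{j+1}(v,\tau-)=\fl{(j+1)/2}.
\]
In either case \eqref{e:sum} holds.

So both counters equal their caps from time $\tau$ on. This gives (a) for $t\ge\tau$. It also shows that neither list has an event after $\tau$, which gives (b).

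For (c), iteration 1 needs no transition, so consider iteration $j+1$. PE $v$ keeps the states of its previous run, which went as far as the first refused event, or to $T$. Let $t^*$ be the first time with $c_j(v,t^*)\ge\fl{(j-1)/2}$. Any event that $v$ refused in iteration $j$ is later than $t^*$. By (b) and \eqref{e:counter}, neither the input lists of $v$ nor its output list change before $t^*$. So $v$ can resume from its state just before $t^*$, and if $t^*$ does not exist it needs no transition. For a neighbor $u$, part (a) gives
\[
c_j(u,t^*)\ge c_{j+1}(u,t^*)-1\ge c_j(v,t^*)-1\ge\fl{j/2}-2 .
\]
Hence $Y^j_u$ has at most three events at times $\ge t^*$. Also $c_{j+1}(v,t^*)$ is within one of its cap, so $v$ accepts at most two events at these times. This makes at most $3\Delta+2$ transitions. Evaluating \eqref{e:counter} is a pass through $\Delta+2$ sorted lists of length $O(j)$.
\end{proof}

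\begin{theorem}\label{t:iter}
Let $L=L(2)$. Half-speed relaxation satisfies $Y^{2L}=X$, and it stops after at most $2L+1$ iterations.
\end{theorem}

\begin{proof}
Let $W_j(v,t)$ be the greatest length of a chain, with all times at most $t$, whose travel plus the distance from its last host to $v$ is at most $j$. The empty chain is allowed. For $u\in\Nb(v)$ and $s\le t$, extending a chain gives
\begin{equation}\label{e:W}
\begin{gathered}
W_j(v,s)\ge W_{j-1}(u,s),\\
W_j(v,t)\ge W_j(v,s)+\#\{\text{events of $X_v$ in $(s,t]$}\}.
\end{gathered}
\end{equation}
We prove two statements together, by induction on $j$:
\begin{enumerate}
\item[(I)] $c_j(v,t)\le W_j(v,t)$ for all $v$ and $t$.
\item[(II)] If the first error of $Y^j$ at $v$ has time $\tau$, then $W_j(v,\tau)+c_j(v,\tau)\ge j$.
\end{enumerate}
Both are trivial for $j=0$. Assume them for $j-1$. Let $\tau$ be the time of the first error of $Y^j$ at $v$, or $\infty$ if there is none. Before $\tau$ the lists $Y^j_v$ and $X_v$ agree. So (I) for $t<\tau$ follows by comparing \eqref{e:counter} with \eqref{e:W}.

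Let $\tau$ be finite. Suppose that at some neighbor $u$ the first error of $Y^{j-1}$ has time $\tau'<\tau$. Then
\[
W_j(v,\tau-)+c_j(v,\tau-)\ge W_{j-1}(u,\tau')+c_{j-1}(u,\tau')\ge j-1 .
\]
At time $\tau$ there is an event of $X_v$, which increases $W_j$, or an event of $Y^j_v$, which increases $c_j$. So (II) holds.

If there is no such neighbor, then $\Phi_v(Y^{j-1})$ agrees with $X_v$ through $\tau$, by \eqref{e:causal}. The error is therefore a true event that was refused, and $c_j(v,\tau-)=\fl{j/2}$. By the part of (I) already proved, $W_j(v,\tau-)\ge\fl{j/2}$. The true event at $\tau$ adds one, so the sum in (II) is at least $2\fl{j/2}+1\ge j$.

Finally, for $t\ge\tau$, statement (II) and the cap give
\begin{equation}\label{e:half}
W_j(v,t)\ge j-c_j(v,\tau)\ge j/2\ge c_j(v,t).
\end{equation}
This completes (I) and the induction.

By \eqref{e:L} we have $W_{2L}<L$ everywhere. So \eqref{e:half} shows that $Y^{2L}$ has no error. By (I), the counter $c_{2L}$ never reaches its cap, and Theorem~\ref{t:work}(b) gives $Y^{2L+1}=Y^{2L}=X$. Since $\Phi(X)=X$, no event is refused in iteration $2L+1$.
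\end{proof}

The proof gives a local statement as well: $Y^j_v$ is correct through time $t$ whenever $W_j(v,t)<j/2$. Over the whole run a PE makes $O(L)$ transitions. When the counters and the tests are included, the time is $O(L^2+L\log N)$.

\medskip\noindent{\bf Short messages.}
The second algorithm removes the quadratic term, at the price of longer gaps. Let $L^*$ be the least $k\in\{1,2,4,\ldots\}$ for which
\[
L\big(24\log_2^2(4k)\big)\le k .
\]
It exists because $X$ is finite.

\begin{theorem}\label{t:short}
Put $\ell=\log_2(4L^*)$. The algorithm of Section~\ref{s:short} outputs $X$ in time
\[
O(L^*\ell^3+\ell\log N).
\]
Each message contains a bounded number of events and time stamps, and each PE makes $O(L^*)$ transitions.
\end{theorem}

For the proof, fix $K$ and put $\theta=1/(24(K+1)^2)$. We measure progress by the \emph{height}
\[
h(v,t)=\max\big[\text{length}-\theta\,(\text{travel}+\text{distance from the last host to $v$})\big],
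\]
where the maximum is over chains with all times at most $t$. The empty chain gives $0$, and we set $h(v,\infty)=\infty$. The height is nondecreasing in $t$, and it differs by at most $\theta$ between neighbors. If $X_v$ has an event at $t$, then $h(v,t)\ge h(v,s)+1$ for all $s<t$. For a frontier put $h(F)=\min_v h(v,F(v))$, so that
\begin{equation}\label{e:spread}
h(F^{[r]})\ge h(F)-\theta r .
\end{equation}
The first lemma says that a scan gains height. The second says that a scan detects every dense path of tentative events.

\begin{lemma}\label{l:gain}
If every error of $Y$ has height at least $m$, and $k\le K$, then $h(S_{k+1}G)\ge\min\{m,\,h(G)+2^k\}$ for every frontier $G$.
\end{lemma}

\begin{proof}
For $0\le l\le K+1$ put $\gamma_l=2^l(1-\theta\kappa l)$, and note that $\theta\kappa l\le1/6$. We show that $h(S_lG)\ge\min\{m,h(G)+\gamma_l\}$. For $l=0$ this holds because the event found is either true or an error. For $l\ge1$, use the hypothesis twice, with \eqref{e:spread} in between:
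\[
h(S_lG)\ge\min\big\{m,\ \min\{m,h(G)+\gamma_{l-1}\}-\theta\kappa2^l+\gamma_{l-1}\big\}.
\]
Since $\gamma_{l-1}\ge\theta\kappa2^l$ and $2\gamma_{l-1}-\theta\kappa2^l=\gamma_l$, the induction is complete. Finally, $\gamma_{k+1}\ge2^k$.
\end{proof}

\begin{lemma}\label{l:dense}
Let $k\le K$ and $P=2^{k+3}$. Take $P$ pairs $(v_i,t_i)$ with strictly monotone times, with consecutive PEs adjacent, and with $t_i>G(v_i)$. If at least half of the pairs carry events of $Y$, then $S_{k+1}G(v_i)\le t_i$ for some $i$.
\end{lemma}

\begin{proof}
Order the pairs by increasing time. A $0$-\emph{group} is a pair that carries an event of $Y$. An $l$-group is an $(l-1)$-group followed by a wholly later one, whose first host is within distance $\kappa2^l$ of the last host of the earlier one. Induction on \eqref{e:scan} shows the following for every frontier $G'$. If an $l$-group begins at $(u,s)$ with $s>G'(u)$ and ends at $(w,t)$, then $S_lG'(w)\le t$. So it suffices to find a $(k+1)$-group.

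We start with $n_0\ge P/2$ groups of level $0$. Given $n_{l-1}$ successive groups of level $l-1$, try to join the first with the second, the third with the fourth, and so on. An attempt fails only if the two groups are more than $\kappa2^l$ positions apart in the sequence. These stretches are disjoint, so at most $P/(\kappa2^l)$ attempts fail. The number $n_l$ of successes therefore satisfies
\[
2^ln_l\ge2^{l-1}n_{l-1}-2^{l-1}-P/\kappa .
\]
Summing over $1\le l\le k+1$, and using $\kappa\ge4(k+1)$, we get $2^{k+1}n_{k+1}\ge P/2-(2^{k+1}-1)-P/4=1$.
\end{proof}

Call an error $(v,t)$ \emph{hidden} if $t\le F(v)$. For $a\le b\le\infty$, say that $(Y,F)$ is $(a,b)$-\emph{good} if $h(F)\ge a$ and every hidden error has height at least $b$. Define
\[
\varepsilon_0=3\theta,\qquad \delta_k=\varepsilon_k+\theta(2^{k+3}+1),\qquad \varepsilon_{k+1}=2\delta_k .
\]
Then $\delta_0=12\theta$ and $2^{-k}\delta_k\le2^{-(k-1)}\delta_{k-1}+9\theta$. Hence
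\begin{equation}\label{e:delta}
\delta_K\le12\theta(K+1)2^K\le2^{K-1}.
\end{equation}

\begin{lemma}\label{l:good}
Let $k\le K$. If $A_k$ starts from an $(a,b)$-good state satisfying \eqref{e:inv}, then it ends in a state that is
\[
\big(\min\{a+2^k,b\}-\delta_k,\ \ \min\{a+2^{k+1},b\}-\delta_k\big)\text{-good},
\]
and $h(F)\ge a-\delta_k$ throughout the call.
\end{lemma}

\begin{proof}
We use induction on $k$. Put $m=\min\{a+2^k,b\}-\varepsilon_k$ and $P=2^{k+3}$.

\emph{Statement 1 of the procedure.} We claim that it ends in an $(m,m)$-good state, and that $h(F)\ge a-\varepsilon_k$ while it runs. For $k\ge1$, the first call ends in an $(a_1,b_1)$-good state, where
\[
a_1=\min\{a+2^{k-1},b\}-\delta_{k-1},\qquad b_1=\min\{a+2^k,b\}-\delta_{k-1}.
\]
Since $a_1+2^{k-1}\ge b_1$ and $a_1\ge a-\delta_{k-1}$, the hypothesis applied to the second call gives the claim.

For $k=0$, fix $v$ and let $s$ and $z(v)$ be as in the definition of a step. Errors at $v$ with time at most $s$ were hidden before the step, so they have height at least $b$. Let $t\in(s,z(v)]$ be finite, and suppose that $t=z(v)$ or that $(v,t)$ is an error after the step. We must show that $h(v,t)\ge m$. If the old history had a hidden error in $\Nb(v)$ at a time at most $t$, then $h(v,t)\ge b-\theta$. Otherwise the old history agrees with $X$ on $\Nb(v)$ through $s$, and its events in $\Nb(v)$ through $t$ are true. Then $X$ has an event in $\Nb(v)$ during $(s,t]$. Indeed, if it had none, then the old history would have none, and the scheduled event of $v$ would not be due by $t$. This would mean that $t<z(v)$ and that $(v,t)$ is not an error. So
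\[
h(v,t)\ge h(v,s)+1-2\theta\ge a+1-3\theta .
\]
This proves the claim.

\emph{The new frontier.} From now on $Y$ and $F$ denote the state after Statement~1. Every error of $Y$ has height at least $m$, since an error that is not hidden lies after the frontier. Also $h(G)\ge a-\varepsilon_k-\theta$. Lemma~\ref{l:gain} gives $h(S_{k+1}G)\ge m-\theta$. By \eqref{e:spread}, the final frontier has height at least
\[
m-\theta-\theta P=\min\{a+2^k,b\}-\delta_k\ge a-\delta_k .
\]

\emph{The remaining hidden errors.} Let $(v_0,t_0)$ be a hidden error at the end of the call. It is an error of $Y$, and
\begin{equation}\label{e:ball}
t_0\le\min\{F(u),S_{k+1}G(u)\}\quad\text{whenever }\dist(u,v_0)\le P .
\end{equation}
By \eqref{e:inv} and \eqref{e:causal}, an error $(v,t)$ with $t\le F^{[1]}(v)$ is preceded by an earlier error at a neighbor. So \eqref{e:ball} lets us find errors $(v_1,t_1),\ldots,(v_P,t_P)$ of $Y$, with $v_i$ adjacent to $v_{i-1}$ and $t_i<t_{i-1}$.

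Statement~1 does not change the list of a PE $u$ at times up to $G(u)$, and $G$ is at most the initial frontier. So if $t_i\le G(v_i)$ for some $i\ge1$, then $(v_i,t_i)$ was a hidden error when the call began. In that case $h(v_0,t_0)\ge b-\theta P\ge b-\delta_k$.

Suppose that $t_i>G(v_i)$ for all $i\ge1$. If half of these $P$ errors carried events of $Y$, Lemma~\ref{l:dense} would contradict \eqref{e:ball}. So at least half of them carry true events. Following the path from the earliest of these to $v_0$, we obtain
\[
h(v_0,t_0)\ge h(G)+P/2-\theta P\ge a+2^{k+1}-\delta_k .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:short}]
Take $K$ with $2^{K-1}=L^*$. Then $K+1=\ell$, and $k=L(1/\theta)$ is at most $L^*$. A chain of length $n$ contains $\fl{n/k}$ disjoint runs of $k$ consecutive events, each with travel greater than $k/\theta$. Hence $h<k\le L^*$ at all finite times. The initial state is $(0,\infty)$-good. By Lemma~\ref{l:good} and \eqref{e:delta}, the call $A_K$ ends with $h(F)\ge2^K-2^{K-1}=L^*$. So $F=\infty$ everywhere, and the loop ends at this $K$ or earlier.

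It remains to count the cost of $A_K$. It makes $2^K$ steps, so no list has more than $2^K$ events. Each PE keeps copies of its neighbors' lists. After a step or a lowering these are updated by a bounded number of time stamps and at most one event. The PE also keeps its states up to time $F^{[1]}(v)$, and locates a time in a list by binary search. After a step, no list in $\Nb(v)$ has changed before the new value of $F^{[1]}(v)$. If that value has increased, there is no event in $\Nb(v)$ strictly between the old and new values. So a step requires at most one transition.

For each $k\le K$ there are $2^{K-k}$ calls of $A_k$. Statements 2 and 3 of such a call use $\kappa(k+1)2^{k+1}+2^{k+3}+1$ rounds of spreading and $O(2^k)$ binary searches. The total time is $O(K^32^K)$. Summing over the successive values of $K$, with one global test for each, proves the theorem.
\end{proof}

We collect the consequences for the Ising model.

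\begin{theorem}\label{t:ising}
For all $\beta\in[0,\infty]$, $J$, $H$, $T$ and every initial configuration, both algorithms produce an exact sample of the Ising history. The bounds of Theorems~\ref{t:work}--\ref{t:short} hold almost surely, with $L(\rho)$ computed from the flips of that sample. Moreover,
\begin{equation}\label{e:tail}
\Pr\{L(\rho)>k\}\le N2^{-k}\qquad\text{for all integers }k\ge41(\rho+2)^2\mu T .
\end{equation}
\end{theorem}

\begin{proof}
Only \eqref{e:tail} remains to be shown. A sequence of $k$ hosts with travel at most $\rho k$ is specified by its first member and by a vector in $\mathbb Z^{2k}$ of $\ell^1$ norm at most $\rho k$. The number of such vectors is at most
\[
2^{2k}\binom{\fl{\rho k}+2k}{2k}\le\big(e(\rho+2)\big)^{2k}.
\]
In law, the flips are subsets of independent Poisson processes of rate $\mu$, one for each PE. So the mean number of chains with given hosts is at most $(\mu T)^k/k!\le(e\mu T/k)^k$. The probability in \eqref{e:tail} is thus at most $N(e^3(\rho+2)^2\mu T/k)^k$, and $2e^3<41$.
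\end{proof}

So with high probability half-speed relaxation takes $O(\mu T+\log N)$ iterations. Here $\mu T$ is the mean number of attempts per PE. Theorem~\ref{t:iter} itself does not involve attempts: a rejected attempt contributes nothing to $L(2)$.

\section{Optimality}\label{s:opt}

In a \emph{neighbor algorithm} the PEs have independent sources of random numbers and work in rounds. In a round, a PE computes without limit and sends messages of any length to its neighbors. Theorem~\ref{t:iter} says that such an algorithm can hold the true history after $2L(2)$ rounds. The gap $2$ cannot be reduced.

\begin{theorem}\label{t:lower}
For every $N\ge2$ there are two systems on a path of $N$ PEs, each with
\[
D=1\qquad\text{and}\qquad L(\rho)\le1+\frac2{2-\rho}\quad(1\le\rho<2),
\]
that have the following property. Any neighbor algorithm in which each PE initially knows only the graph and its own subsystem, and which runs for fewer than $N-1$ rounds, errs on one of the two systems with probability at least $1/2$.
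\end{theorem}

\begin{proof}
In the first system, PE $i$ schedules one event for time $i$, and an event cancels the scheduled events of the neighbors. The second system is the same, except that PE~1 schedules nothing. The true events occur at the odd PEs in the first system and at the even PEs in the second. In both, $D=1$, and a chain of $k$ events has travel at least $2k-2$. This exceeds $\rho k$ when $k>2/(2-\rho)$. After fewer than $N-1$ rounds, the output of PE $N$ has the same law in the two systems, but its true histories differ.
\end{proof}

Shared memory is unlikely to help. On a general graph, the true events of the first system form the lexicographically first maximal independent set, and the same bounds on $D$ and $L(\rho)$ hold. Deciding membership in that set is P-complete \cite{C85}. So, unless $\mathrm{P}=\mathrm{NC}$, these systems cannot be simulated deterministically in polylogarithmic time on polynomially many processors.

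Theorem~\ref{t:lower} concerns the worst case. For the Ising model, $L(2)$ reflects the difficulty of each individual instance, up to a polynomial.

\begin{theorem}\label{t:instance}
There is an absolute constant $C$ with the following property. Consider the Ising simulation of Section~\ref{s:apply}, with any parameters and any fixed initial configuration. Let $r\ge1$ be an integer and put $Z=2+N+r+\mu T$. Suppose that some neighbor algorithm, which may be designed for this one instance, runs for $r$ rounds and outputs at most $r$ flips at each PE. Suppose also that the law of its output is within total variation distance $Z^{-C}$ of the law of $X$. Then, with probability at least $1-1/Z$,
\[
L(2)\le C\,r^{12}\log^4Z .
\]
\end{theorem}

In that event half-speed relaxation finishes in time polynomial in $r$ and $\log Z$. The number of attempts $\mu T$ enters only through its logarithm.

\begin{proof}
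Put $\varepsilon=Z^{-C}$. Couple the output $\tilde X$ with $X$ so that they are equal outside an event $B$ of probability at most $\varepsilon$. The list $\tilde X_v$ depends only on the random sources within distance $r$ of $v$.

\emph{Flips cannot be timed precisely.} We use the rescaling of rates behind the kinetic uncertainty relation \cite{DB19}, and then discard the contribution of distant PEs. Let $n_u(t)$ count the true flips at $u$ up to time $t\le T$, and put
\[
\xi_u(t)=n_u(t)-\int_0^t\Lambda_u(s)\,ds .
\]
These are orthogonal martingales, with $\E\,\xi_u(t)^2=\E\,n_u(t)\le\mu T$. Fix $v$, and put $f=\min\{n_v(t),r\}$ and $\psi(t)=\E f$. Multiplying all rates by $\eta$ runs the process $\eta$ times as fast. The likelihood ratio of the two processes gives
\[
\psi(\eta t)=\E\Big[f\,\eta^{\sum_un_u(t)}\exp\Big(-(\eta-1)\sum_u\int_0^t\Lambda_u(s)\,ds\Big)\Big].
\]
The number of flips is dominated by a Poisson variable, so we may differentiate at $\eta=1$:
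\begin{equation}\label{e:kur}
t\psi'(t)=\E\Big[f\sum_u\xi_u(t)\Big].
\end{equation}

At most $(4r+3)^2$ PEs lie within distance $2r+1$ of $v$. By the Cauchy--Schwarz inequality on $B$, we have $\E\,n_u(t)\le r+(\mu T+1)\sqrt\varepsilon\le2r$. So these PEs contribute at most $r(4r+3)\sqrt{2r}$ to \eqref{e:kur}.

Let $\xi$ be the sum of $\xi_u(t)$ over the other PEs. It is a function of the lists at distance more than $2r$ from $v$, with $\E\xi=0$ and $\E\xi^2\le Z^2$. Let $\tilde f$ and $\tilde\xi$ be the same functions of $\tilde X$ as $f$ and $\xi$ are of $X$. They are independent, and $|\tilde\xi|\le N(r+\mu T)\le Z^2$. Since $X=\tilde X$ outside $B$,
\[
|\E\tilde\xi|\le2Z^2\sqrt\varepsilon,\qquad |\E f\xi-\E\tilde f\tilde\xi|\le2rZ^2\sqrt\varepsilon .
\]
Hence $|\E f\xi|\le4Z^3\sqrt\varepsilon\le1$ if $C\ge10$. Altogether $t\psi'(t)\le A$, where $A=1+r(4r+3)\sqrt{2r}$. Therefore
\begin{equation}\label{e:window}
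\Pr\{\tilde X_v\text{ has a flip in }(s,t]\}\le\psi(t)-\psi(s)+\varepsilon\le A\log(t/s)+\varepsilon .
\end{equation}
For the interval $(0,t]$ we use the bound $\mu t+\varepsilon$ instead.

\emph{Short windows are sparse.} For a constant $C_1$, put
\[
q=\lceil C_1\log Z\rceil,\qquad Q=qr(4r+1)^2,\qquad R=4Q,\qquad p=(2R+1)^{-2}.
\]
We choose $C$ after $C_1$, so large that $\varepsilon\le p/2$. Cut $(0,T]$ into windows at the times $\frac p{2\mu}e^{ip/(2A)}$, $i\ge0$. The number of windows is
\[
w=O\big(Ap^{-1}\log(Z/p)\big).
\]
By \eqref{e:window}, a given PE has a flip of $\tilde X$ in a given window with probability at most $p$.

Color the PEs greedily with $(4r+1)^2$ colors, so that PEs of one color are more than $2r$ apart. The lists of $\tilde X$ at the PEs of one color are mutually independent. A ball of radius $R$ contains at most $1/p$ PEs. So the probability that $q$ of its PEs of a given color have flips in a given window is at most $\binom{1/p}{q}p^q\le1/q!$. There are $Nw(4r+1)^2$ choices of ball, window and color, which is at most a fixed polynomial in $Z$ and $q$. Take $C_1$ large. Then, with probability at least $1-1/Z$, we have $X=\tilde X$ and no ball of radius $R$ holds more than $Q$ flips in any window.

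\emph{Chains are short.} On this event, take a chain of $k$ flips with travel at most $2k$. Go through it in order, and start a new piece whenever the next flip is in a later window or would bring the travel of the current piece above $R$. There are at most $w+2k/R$ pieces. Each lies in one window and in one ball of radius $R$. So
\[
k\le Q(w+2k/R)=Qw+k/2 .
\]
It follows that $L(2)\le2Qw+1$. Since $Q=O(r^3\log Z)$ and $w=O(r^{5/2}Q^2\log Z)$, the theorem follows.
\end{proof}

We do not know whether messages of constant size can give a running time nearly linear in $L(\rho)$ for a constant $\rho$. Theorem~\ref{t:iter} attains $\rho=2$ with long control messages, and Theorem~\ref{t:short} needs $\rho$ of order $\log^2L^*$.

\end{document}
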